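\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\uno}{\mathbb{I}}

\begin{document}

\title{The largest lossless truncation threshold for the Dirichlet process\\ and related normalized completely random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A priori truncation replaces a normalized completely random measure by a finite one without small weights. We ask how accurate the replacement can be when the only constraint is that all its normalized weights are at least $w$. The error is the total variation distance between the laws of the partition of a sample of size $n$. We consider homogeneous L\'evy intensities $\rho$ such that $s\rho(s)$ is the Laplace transform of a probability with compact support in $(0,\infty)$. This class contains the Dirichlet process and the normalized Bessel random measures with parameter $\omega>1$.

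Let $j=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. For each prior in the class, the largest threshold at which the error can be exactly zero is asymptotic to $j^2/n^2$. If $\liminf n^2w>j^2$ and $w=o(1/(n\log n))$, the logarithm of the smallest error is asymptotic to $-n\Psi\bigl(j/(n\sqrt w)\bigr)$, where $\Psi$ is the large deviation rate function of the simple random walk.

\vskip6pt
\noindent{\bf Keywords}: a priori truncation \textbullet\ normalized Bessel random measure \textbullet\ exchangeable partition \textbullet\ lower bound \textbullet\ positive cubature
\end{abstract}

\section{Introduction}
Bayesian nonparametric mixtures are built on random probability measures with infinitely many atoms. Algorithms that keep the mixing measure in their state space often replace it by a finite one. Argiento, Bianchini and Guglielmi (2015) proposed to do so, for any homogeneous normalized completely random measure, by removing the jumps below a fixed threshold. They proved that the exchangeable partition probability function (eppf) of their approximation converges to the true one as the threshold vanishes, for a fixed sample size. They also introduced the normalized Bessel random measure, and used it to illustrate the method.

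The accuracy of truncation is usually assessed through the discarded mass, or through the probability that an observation falls on a discarded atom. See Ishwaran and James (2001), Campbell et al.\ (2019), Arbel et al.\ (2019) and Lee et al.\ (2019). For the Dirichlet process, this argument bounds the error of discarding the weights below $w$ by a multiple of $nw$. Nguyen et al.\ (2020) give lower bounds, in terms of the number of atoms, for approximations with independent jumps. Mena et al.\ (2026) obtain exact finite mixture representations by means of a latent truncation level, with no lower bound imposed on the weights. None of these results says how much of the error is forced by the threshold itself, and how much is due to the particular approximation.

In this work we keep the threshold and optimize over everything else. Since the scale of the unnormalized jumps is arbitrary, we place the threshold on the normalized weights. Let $\Err_n(w)$ be the smallest total variation error on the partition of $n$ observations, among all priors whose weights are almost surely at least $w$. We assume that the L\'evy intensity of the target satisfies condition \eqref{eq:A} below, which covers the Dirichlet process and the normalized Bessel random measures with $\omega>1$. Write $j$ for the first positive zero of $J_0$ and put
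\begin{equation}\label{eq:Psi}
x_n=\frac{j}{n\sqrt{w_n}},\qquad \Psi(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x).
\end{equation}
The main result, Proposition~\ref{prop:main}, states that for thresholds $w_n=o(1/(n\log n))$
\[
\begin{cases}
\Err_n(w_n)=0\ \text{ for all large } n, & \text{if }\liminf x_n>1,\\[2pt]
\log \Err_n(w_n)\sim-n\Psi(x_n), & \text{if }\limsup x_n<1 .
\end{cases}
\]
Thus the best error is $\exp\{-(1+o(1))j^2/(2nw)\}$ when $n^{-2}\ll w\ll 1/(n\log n)$. Its exponential rate approaches that of $2^{-n}$ as $n^2w$ decreases to $j^2$, and below that point the error vanishes. These asymptotics depend neither on the intensity in the class nor on the mass parameter. By comparison, discarding the small weights and renormalizing costs at least a constant times $w$.

Several tools come from elsewhere. Replacing small jumps by a finite intensity with the same moments is an idea of Tankov (2010), in the simulation of L\'evy-driven equations. Polynomial tests and moment matching for distributions with a minimum mass appear in Wu and Yang (2019). Our test polynomial is the one in the classical argument of Chebyshev and Markov on Gauss nodes. The passage by duality from $L^1$ inequalities to positive cubature is familiar on the sphere (Mhaskar et al., 2001). The main new step is to carry it out on the infinite simplex with the sharp constant. It rests on a comparison of $L^1$ norms of polynomials of Poisson processes whose loss is subexponential in the degree (Proposition~\ref{prop:compare}).

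Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:constr} introduces a truncated gamma process in which the removed jumps are compensated, and Section~\ref{sec:moments} studies its prior moments. Section~\ref{sec:exact} makes the approximation exact and proves the main result, which is applied to mixture models in Section~\ref{sec:mixtures}. Notation and basic facts are collected in Section~\ref{sec:prelim}, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries on partitions and polynomials of the weights}\label{sec:prelim}
Let $\nabla$ be the set of nonincreasing sequences $q=(q_i)$ of nonnegative numbers with sum one. Let $\nabla_w$ be the set of those whose nonzero entries are all at least $w$. A law $Q$ on $\nabla$ defines a random probability $\sum_i q_i\delta_{\tau_i}$, where the $\tau_i$ are iid from a nonatomic $P_0$, independently of $q$. The ties in a sample of size $n$ induce a random partition of $[n]=\{1,\dots,n\}$, whose law determines that of the sample.

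The normalized completely random measure $P$ with parameter $(\rho,\kappa P_0)$ is obtained by dividing the points of a Poisson process with intensity $\kappa\rho(s)ds$ by their sum $T$. We denote by $d_n(Q)$ the total variation distance between the laws of the partition of $[n]$ under $Q$ and under $P$, so that
\[
\Err_n(w)=\inf\{d_n(Q):Q(\nabla_w)=1\}.
\]
Throughout the paper $\kappa>0$ is fixed and
\begin{equation}\label{eq:A}
\rho(s)=\frac1s\int \e^{-ts}\,U(dt),\qquad U\text{ a probability with compact support in }(0,\infty).
\end{equation}
Rescaling the jumps does not change $P$. We may therefore assume that $U$ is carried by $[1-r_0,1+r_0]$, with $r_0<1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\kappa$, $U$ and on parameters that have been fixed, such as $\delta$ below.

The case $U=\delta_1$ is the gamma process, with intensity $\nu_0(ds)=\kappa s^{-1}\e^{-s}ds$. Its normalized jumps have the Poisson--Dirichlet law, denoted here by $\pi$. They are independent of $T\sim gamma(\kappa,1)$. We write $\pi(F)=\int F\,d\pi$ and $\pi|F|=\int|F|\,d\pi$, and likewise for other measures. Let $x\oplus q$ be the ranked version of $(x,(1-x)q_1,(1-x)q_2,\dots)$, and let $V$ be the weight of the atom hit by the first observation. The stick-breaking property says that, under $\pi$, the pair $(V,q)$ is distributed as $(x,x\oplus q')$, with $x\sim beta(1,\kappa)$ and $q'\sim\pi$ independent. See Pitman (2006) for these facts.

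For a function $\varphi$ on the partitions of $[d]$, let $F_\varphi(q)$ be its expectation when $d$ observations are drawn from $q$. The functions $F_\varphi$ form a vector space $\Pol_d$, which increases with $d$. By M\"obius inversion, $\Pol_d$ is spanned by the products $p_{r_1}\cdots p_{r_k}$ with $r_1+\dots+r_k=d$, where $p_r(q)=\sum_iq_i^r$. In particular, $x\mapsto F(x\oplus q)$ is a polynomial of degree at most $d$ when $F\in\Pol_d$. We shall often use Markov's polynomial inequality: $\max_{[0,1]}|f'|\le 2d^2\max_{[0,1]}|f|$ for $f$ of degree at most $d$.

Condition \eqref{eq:A} enters the proofs only through the following property.

\begin{proposition}\label{prop:density}
The weights of $P$ have law $\Phi\pi$, where $\Phi$ is bounded and bounded away from zero on $\nabla$. For every $l\ge1$ there is a function $\varphi_l$ on the partitions of $[l]$ such that $|\varphi_l|\le C$ and $\sup_\nabla|\Phi-F_{\varphi_l}|\le C\e^{-cl}$.
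\end{proposition}

\begin{proof}
We have $\kappa\rho(s)ds=K(s)\nu_0(ds)$, where $K(s)=\int\e^{(1-t)s}U(dt)$ and $\int|K-1|\,d\nu_0<\infty$. Hence the law of the jumps $(s_i)$ has density proportional to $\prod_iK(s_i)$ with respect to the gamma process. It follows that $\Phi(q)$ is proportional to $\E\prod_iK(Tq_i)$, with $T\sim gamma(\kappa,1)$. The product lies between $\e^{-r_0T}$ and $\e^{r_0T}$, which proves the first claim.

Put $u_r=\int(1-t)^rU(dt)$, and let $\psi_l=\prod_iu_{n_i}$ on a partition of $[l]$ with block sizes $n_i$. Expanding $K$ in powers of $s$ gives
\[
\E\prod_iK(Tq_i)=\sum_{l\ge0}\frac{(\kappa)_l}{l!}F_{\psi_l}(q),\qquad (\kappa)_l=\frac{\Gamma(\kappa+l)}{\Gamma(\kappa)} .
\]
Since $|\psi_l|\le r_0^l$, the partial sums provide the required functions.
\end{proof}

The function $\Psi$ arises from the numbers
\begin{equation}\label{eq:gamma}
\gamma_d(n,\kappa)=\prod_{i=0}^{d-1}\frac{n-i}{n+\kappa+i}=\exp\{-2n\Psi(d/n)+O(\log n)\},\qquad 0\le d\le n,
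\end{equation}
where the second equality follows from Stirling's formula. They are known eigenvalues of the P\'olya urn, or Bernstein--Durrmeyer, operator (Derriennic, 1981; Griffiths and Span\`o, 2013). We include a proof of the two consequences that we need.

\begin{proposition}\label{prop:urn}
Let $d\le n$.
\begin{enumerate}
\item If $\varphi$ is a function on the partitions of $[n]$ with $|\varphi|\le1$, there is $F\in\Pol_d$ such that $\pi|F_\varphi-F|\le\gamma_d(n,\kappa)^{1/2}$.
\item If $g$ is a polynomial of degree at most $d$, there are numbers $b_0,\dots,b_n$ such that $\E(b_X)=g(x)$ when $X\sim Bin(n,x)$, and
$\max_r|b_r|\le\sqrt{n+1}\,\gamma_d(n,2)^{-1/2}\max_{[0,1]}|g|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under the Dirichlet process, consider the operator $S\varphi=F_\varphi$, from $L^2$ of the partition of $[n]$ to $L^2(\pi)$. Its adjoint $S^*$ is the posterior expectation. If $G=F_\psi\in\Pol_l$, then $SS^*G(q)$ is computed as follows: draw $n$ observations from $q$, generate $l$ more by the P\'olya urn, and average $\psi$ over the partition of the new ones.

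With probability $\gamma_l=\gamma_l(n,\kappa)$, the new observations copy $l$ different members of the original sample, and the conditional average is $G(q)$. Otherwise they depend on at most $l-1$ members. Thus $(SS^*-\gamma_l)\Pol_l\subset\Pol_{l-1}$. Being self-adjoint, $SS^*$ acts as multiplication by $\gamma_l$ on $\Pol_l\ominus\Pol_{l-1}$. Let $F$ be the orthogonal projection of $F_\varphi$ on $\Pol_d$, and put $G=F_\varphi-F$. Since $\gamma_l$ decreases in $l$,
\[
\|G\|_2^2=\langle \varphi,S^*G\rangle\le\|S^*G\|_2\le\gamma_d^{1/2}\|G\|_2 ,
\]
which proves point 1.

The same argument applies to $n$ Bernoulli trials with a uniform prior. The urn then has total mass $2$, and $\Pol_l$ is replaced by the polynomials of degree at most $l$. Set $b=S^*(SS^*)^{-1}g$. This is a function of the number of successes, with $Sb=g$ and $\|b\|_2^2\le\|g\|_2^2/\gamma_d(n,2)$. The number of successes is uniform on $\{0,\dots,n\}$, so point 2 follows.
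\end{proof}

\section{A lower bound for all approximations with a given threshold}\label{sec:lower}
As a benchmark, consider the law $Q$ obtained by discarding the weights of $P$ below $w$ and renormalizing, with a single atom if nothing is left. Let $R$ be the discarded mass. The tie probability $p_2$ increases by at least $2Rp_2-3wR$. Stick-breaking and Proposition~\ref{prop:density} give $\E(R)\le Cw$ and $\E(Rp_2)=\E(p_2\uno\{V<w\})\ge cw$. Hence, for small $w$ and all $n\ge2$,
\begin{equation}\label{eq:discard}
cw\le d_n(Q)\le Cnw .
\end{equation}
The next bound applies to every prior on $\nabla_w$. It uses only the size of the block of the first observation.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:A}, $w_n=o(1/(n\log n))$ and $\limsup x_n<1$. Then
\[
\log\Err_n(w_n)\ge-(1+o(1))\,n\Psi(x_n).
\]
\end{proposition}

\begin{proof}
Write $w=w_n$. Fix $\delta>0$ with $(1+\delta)\limsup x_n<1$, and let $r=\lceil(1+\delta)j/(2\sqrt w)\rceil$. Let $L$ be the Legendre polynomial of degree $r$ on $[0,1]$, with $L(0)=1$. Its smallest zero $y$ is asymptotic to $j^2/(4r^2)$ (Szeg\H{o}, 1975, Theorem 8.1.2). Therefore $y\le w/(1+\delta)$ for large $n$. Define
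\[
f(x)=\frac{L(x)}{x-y},\qquad g(x)=(w-x)f(x)^2,\qquad N=\int_0^1f(x)^2dx .
\]
Under any law on $\nabla_w$ we have $V\ge w$, so that $\E g(V)\le0$. We show that $\E g(V)\ge c$ under $P$.

By orthogonality $\int_0^1(x-y)f^2dx=\int_0^1Lf\,dx=0$. Hence
\[
\int_0^1g\,dx=(w-y)N\ge\frac{\delta}{1+\delta}\,wN,\qquad \int_0^1|g|\,dx\le(w+y)N\le2wN .
\]
Expanding $f$ in Legendre polynomials and applying the Cauchy--Schwarz inequality gives $y^{-2}=f(0)^2\le r^2N$. Thus $wN\ge1/(r^2y)\ge c$.

Under $P$, the density of $V$ is $v(x)=\kappa(1-x)^{\kappa-1}\int\Phi(x\oplus q)\pi(dq)$. By Proposition~\ref{prop:density}, it is continuous and positive at zero. For fixed $x_0\in(0,1)$,
\[
\Bigl|\int_0^1g\,v\,dx-v(0)\int_0^1g\,dx\Bigr|\le 2wN\sup_{[0,x_0]}|v-v(0)|+\int_{x_0}^1|g|\,(v+v(0))\,dx .
\]
On $[x_0,1]$ we have $|g|\le4L^2/x_0^2$ for large $n$. Moreover $|L|\le1$, and $L\to0$ pointwise on $(0,1)$ as $r\to\infty$. The last integral therefore tends to zero. Taking $x_0$ small, we obtain $\E g(V)\ge c$ for large $n$.

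Let $X+1$ be the size of the block of the first observation. Under any prior, $X$ given $V$ is $Bin(n-1,V)$. The degree of $g$ is $2r-1=(1+\delta)nx_n+O(1)\le n-1$, and $|g|\le4r^4$ by Markov's polynomial inequality. Proposition~\ref{prop:urn} and \eqref{eq:gamma} provide a statistic $b_X$ with mean $\E g(V)$ and
\[
\max_k|b_k|\le\exp\{n\Psi((1+\delta)x_n)+O(\log n)\}.
\]
Comparing its means under the two priors gives $\Err_n(w)\ge c/(2\max_k|b_k|)$.

Finally, $n\Psi(x_n)\ge nx_n^2/2=j^2/(2nw)$, which dominates $\log n$. Also $\Psi((1+\delta)x_n)\le(1+O(\delta))\Psi(x_n)$, because $x\Psi'(x)/\Psi(x)$ is bounded away from $x=1$. Letting $\delta\to0$ ends the proof.
\end{proof}

\section{Compensated truncation of the gamma process}\label{sec:constr}
We now remove the small jumps of the gamma process and correct the intensity above the threshold. From here on we fix $\delta\in(0,1/2)$ and put $a=j^2/(1+\delta)$.

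The correction is built from the quadrature formula of Frappier and Olivier (1993) and Grozev and Rahman (1995). Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_0$, and let $c_k=4/J_1(j_k)^2$. Suppose that $f$ is entire and integrable on $(0,\infty)$, and that $z\mapsto f(z^2)$ has exponential type at most $2$. Then
\begin{equation}\label{eq:quad}
\int_0^\infty f(y)\,dy=\sum_{k\ge1}c_kf(j_k^2).
\end{equation}
In particular, \eqref{eq:quad} holds when $f(|z|^2)$ is a Schwartz function on $\R^2$ whose Fourier transform is supported in $\{|\xi|\le2\}$. We call such an $f$ band-limited.

\begin{proposition}\label{prop:h}
There is a function $h\le1$ on $[0,\infty)$, equal to $1$ on $[0,a]$, such that $h(|z|^2)$ is a Schwartz function on $\R^2$ and
\begin{equation}\label{eq:gap}
h(|z|^2)=\int_{|\xi|\ge2}\e^{i\xi\cdot z}H(\xi)\,d\xi,\qquad H\in L^1(\R^2).
\end{equation}
\end{proposition}

\begin{proof}
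Take a smooth probability density $\chi$ with compact support in $(1,1+\delta)$, and set
\[
h(y)=1-\frac1y\sum_{k\ge1}c_k\,\chi(j_k^2/y),\qquad h(0)=1.
\]
Then $h$ is smooth, $h\le1$, and $h=1$ on $[0,a]$.

The number $yh(y)$ is the error of \eqref{eq:quad} for the function $\chi(\cdot/y)$. For $y\ge1$, write $\chi=\chi_y+\zeta_y$, where $\chi_y(|z|^2)$ is obtained by multiplying the Fourier transform of $\chi(|z|^2)$ by a fixed smooth cutoff in $|\xi|/\sqrt y$, equal to one on $[0,1]$ and to zero beyond $2$. Then $\chi_y(\cdot/y)$ is band-limited and contributes no error. Since $\chi(|z|^2)$ is a Schwartz function, $\sup_t(1+t)^2|\zeta_y(t)|=O(y^{-M})$ for every $M$. As $c_k=O(k)$ and $j_k\ge ck$, it follows that $h$ decreases faster than every power of $y$. Applying $y\,d/dy$ to $y^{-1}\chi(x/y)$ only replaces $\chi$ by another smooth function with the same or smaller support. So all derivatives of $h$ decrease rapidly as well, and $h(|z|^2)$ is a Schwartz function.

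If $f$ is band-limited, so is $f(\cdot/t)$ for $t\ge1$. Therefore
\[
\int_0^\infty f(y)(1-h(y))\,dy=\int\frac{\chi(t)}{t}\sum_kc_kf(j_k^2/t)\,dt=\int_0^\infty f(y)\,dy .
\]
Thus $h$ is orthogonal to every band-limited function. The Fourier transform of $h(|z|^2)$ is radial, so it vanishes on $\{|\xi|\le2\}$. Fourier inversion gives \eqref{eq:gap}.
\end{proof}

For $\lambda>0$ and $t\in[0,1]$, let $\E_t$ denote expectation for a Poisson process $\mu$ with intensity
\[
\nu_t(ds)=\bigl(1-t\,h(\lambda s)\bigr)\,\nu_0(ds).
\]
We regard $\mu$ as a collection of jumps, with sum $T$, and write $\mu/T$ for the ranked normalized jumps. At $t=0$ we have the gamma process. At $t=1$ there are finitely many jumps, all larger than $a/\lambda$.

Given an integer $D\ge1$, we define the \emph{compensated truncation} as the finite measure $m$ on $\nabla$ given by
\begin{equation}\label{eq:m}
m(G)=\frac{1}{(\kappa)_D}\,\E_1\Bigl[T^DG(\mu/T)\,\uno\{|T/D-1|\le\delta\}\Bigr].
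\end{equation}
It is carried by $\nabla_w$ whenever $w\le a/((1+\delta)\lambda D)$. The empty configuration receives no mass, so no extra jump has to be added before normalizing.

By a \emph{polynomial of degree at most $D$} in $\mu$ we mean a linear combination of products $p_{r_1}(\mu)\cdots p_{r_k}(\mu)$ with $\sum r_i\le D$, where $p_r(\mu)=\sum_{s\in\mu}s^r$. For $G\in\Pol_D$, the function $\widetilde G(\mu)=T^DG(\mu/T)$ is such a polynomial, and
\begin{equation}\label{eq:radial}
\E_0\widetilde G=(\kappa)_D\,\pi(G),\qquad \E_0\bigl[|\widetilde G|\e^{\beta T}\bigr]=(\kappa)_D(1-\beta)^{-D-\kappa}\,\pi|G|\quad(\beta<1).
\end{equation}
Without the indicator in \eqref{eq:m}, the eppf is explicit.

\begin{proposition}\label{prop:eppf}
Let $G(q)$ be the probability of a given partition of $[D]$ with block sizes $n_1,\dots,n_k$. Then
\[
\frac{\E_1\widetilde G}{(\kappa)_D}=\pi(G)\prod_{i=1}^k(1-\eta_{n_i}),\qquad\text{where }\ \sup_{r\ge1}|\eta_r|\le C\e^{-\lambda/2}.
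\]
\end{proposition}

\begin{proof}
Here $\widetilde G$ is the sum of $s_1^{n_1}\cdots s_k^{n_k}$ over the $k$-tuples of distinct points of $\mu$. The multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4) gives
\begin{equation}\label{eq:product}
\E_t\widetilde G=\prod_{i=1}^k\int s^{n_i}\nu_t(ds).
\end{equation}
The identity follows, with $\eta_{r+1}=\int_0^\infty\e^{-s}s^rh(\lambda s)\,ds/r!$. Averaging \eqref{eq:gap} over the direction of $z$ expresses $h(\lambda s)$ as the integral of $J_0(2\sqrt{us})$ against $H(\xi)d\xi$, where $u=\lambda|\xi|^2/4\ge\lambda$. If $L_r$ is the Laguerre polynomial, then
\[
\frac1{r!}\int_0^\infty\e^{-s}s^rJ_0(2\sqrt{us})\,ds=\e^{-u}L_r(u),\qquad |L_r(u)|\le\e^{u/2};
\]
see Szeg\H{o} (1975), formulas (5.4.1) and (7.21.3). Hence $|\eta_{r+1}|\le\|H\|_1\e^{-\lambda/2}$.
\end{proof}

\section{Prior moments of the compensated truncation}\label{sec:moments}
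A small error in the eppf cannot always be removed by reweighting the prior. For that purpose, the error $m(G)-\pi(G)$ has to be small relative to $m|G|$ for every $G\in\Pol_D$, including those concentrated on very unlikely weights. We begin by comparing the $L^1$ norms of polynomials under the intensities $\nu_t$.

\begin{proposition}\label{prop:compare}
Let $\varepsilon>0$ and let $\mathcal K$ be a compact subset of $(-\infty,1)$. There is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, $t,t'\in[0,1]$, $\beta\in\mathcal K$, $D\ge1$ and all polynomials $F$ of degree at most $D$,
\[
\E_{t'}\bigl[|F|\e^{\beta T}\bigr]\le8\,\e^{\varepsilon D}\,\E_t\bigl[|F|\e^{(\beta+\varepsilon)T}\bigr].
\]
\end{proposition}

\begin{proof}
We first derive a general expansion. Put $\Delta_sF(\mu)=F(\mu\cup\{s\})-F(\mu)$, and let $\Delta_A=\prod_{s\in A}\Delta_s$ for a finite collection $A$. Then $\Delta_AF$ is again a polynomial in $\mu$. It is divisible by $\prod_{s\in A}s$, and it vanishes if $\#A>D$. For any summable collection $\zeta$,
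\[
F(\mu\cup\zeta)=\sum_{A\subset\zeta}\Delta_AF(\mu),\qquad
F(\mu)=\sum_{A\subset\zeta}(-1)^{\#A}\Delta_AF\bigl(\mu\cup(\zeta\setminus A)\bigr),
\]
where $A$ ranges over finite subcollections. For finite $\zeta$ these are the expansions of $\prod_s(1+\Delta_s)$ and of $\prod_s((1+\Delta_s)-\Delta_s)$. The general case follows by dominated convergence, since each term is bounded by a fixed multiple of $\prod_{s\in A}s$.

Let $\alpha,\alpha'$ be two intensities with finite moments of all positive integer orders, and write $\E_\alpha$, $\E_{\alpha'}$ for the corresponding expectations. We claim that
\begin{equation}\label{eq:newton}
\E_{\alpha'}|F|\le\sum_{k=0}^D\frac1{k!}\int\E_\alpha\bigl|\Delta_{s_1}\cdots\Delta_{s_k}F\bigr|\,\prod_{i=1}^k|\alpha-\alpha'|(ds_i).
\end{equation}
If $\alpha'\ge\alpha$, take for $\zeta$ an independent Poisson process with intensity $\alpha'-\alpha$, and use the first identity and the Mecke formula. If $\alpha'\le\alpha$, use the second identity in the same way. In general, apply both cases in turn, passing through $\alpha\wedge\alpha'$, and collect the terms by the binomial theorem.

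We next reduce to intensities that differ only near zero. We may assume that $\max\mathcal K+\varepsilon<1$. Fix $b\in(0,1/4)$ with $7\sqrt b\le\varepsilon$. Let $\bar\nu_t$ equal $\nu_t$ on $(0,b]$ and $\nu_0$ on $(b,\infty)$. The density of the Poisson process with intensity $\nu_t$, with respect to the one with intensity $\bar\nu_t$, is
\[
\exp\Bigl\{t\int_b^\infty h(\lambda s)\nu_0(ds)\Bigr\}\prod_{s\in\mu,\ s>b}\bigl(1-t\,h(\lambda s)\bigr).
\]
The product has at most $T/b$ factors, and $\sup_{s>b}|h(\lambda s)|\to0$. So for large $\lambda$ this density lies between $\frac12\e^{-\varepsilon T/3}$ and $2\e^{\varepsilon T/3}$. Put
\[
\alpha_t(ds)=\e^{(\beta+\varepsilon/3)s}\bar\nu_t(ds),\qquad Z_t=\exp\int\bigl(\e^{(\beta+\varepsilon/3)s}-1\bigr)\bar\nu_t(ds).
\]
By exponential tilting,
\begin{equation}\label{eq:tilt}
\E_{t'}\bigl[|F|\e^{\beta T}\bigr]\le2Z_{t'}\E_{\alpha_{t'}}|F|,\qquad
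Z_t\,\E_{\alpha_t}\bigl[|F|\e^{\varepsilon T/3}\bigr]\le2\,\E_t\bigl[|F|\e^{(\beta+\varepsilon)T}\bigr].
\end{equation}
The measure $|\alpha_t-\alpha_{t'}|$ is carried by $(0,b]$, and its first moment is at most $C\int_0^\infty|h(\lambda s)|ds\le C/\lambda$. For the same reason, $Z_{t'}\le2Z_t$ for large $\lambda$.

It remains to bound the terms of \eqref{eq:newton}. For fixed $\mu$, the function $f(x)=F(\mu\cup\{x_1,\dots,x_k\})$ is a polynomial of total degree at most $D$ on $\R^k$. The difference $\Delta_{s_1}\cdots\Delta_{s_k}F(\mu)$ is the integral of $\partial_1\cdots\partial_kf$ over $\prod_i[0,s_i]$. Inequality \eqref{eq:cube} in the Appendix gives, for $s_1,\dots,s_k\le b$,
\[
\bigl|\Delta_{s_1}\cdots\Delta_{s_k}F(\mu)\bigr|\le s_1\cdots s_k\;b^{-2k}\e^{\varepsilon D}\int_{[b,1+b]^k}|f(x)|\,dx .
\]
On $[b,1+b]$ we have $dx\le Cx\,\alpha_t(dx)$. By the Mecke formula, the expectation of the last integral under $\alpha_t$ is at most $C^k\E_{\alpha_t}[|F|T^k]$. Summing in \eqref{eq:newton}, we obtain
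\[
\E_{\alpha_{t'}}|F|\le\e^{\varepsilon D}\,\E_{\alpha_t}\Bigl[|F|\exp\Bigl\{\frac{CT}{b^2\lambda}\Bigr\}\Bigr].
\]
For large $\lambda$ we have $C/(b^2\lambda)\le\varepsilon/3$, and \eqref{eq:tilt} completes the proof.
\end{proof}

\begin{proposition}\label{prop:norms}
Let $D$ and $\lambda$ tend to infinity, at any relative speed. The following bounds hold uniformly in $G$.
\begin{enumerate}
\item $\E_1\bigl[|\widetilde G|\,\uno\{|T/D-1|>\delta\}\bigr]\le\e^{-cD}(\kappa)_D\,\pi|G|$ for $G\in\Pol_D$.
\item $\pi|G|\le\e^{o(D)}m|G|$ for $G\in\Pol_D$.
\item $m|G|\le\e^{3\delta n+o(n)}\pi|G|$ for $G\in\Pol_n$, if $n\ge D$ and $n/D$ stays bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Use Proposition~\ref{prop:compare} in both directions, together with \eqref{eq:radial}. Since $\varepsilon$ is arbitrary, we get
\begin{equation}\label{eq:twosided}
\E_1\bigl[|\widetilde G|\e^{\beta T}\bigr]=\e^{o(D)}(1-\beta)^{-D}(\kappa)_D\,\pi|G|,
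\end{equation}
uniformly for $G\in\Pol_D$ and for $\beta$ in compact subsets of $(-\infty,1)$. The Chernoff bounds with $\beta=\delta/(1+\delta)$ and $\beta=-\delta/(1-\delta)$ have exponents $\log(1+\delta)-\delta$ and $\log(1-\delta)+\delta$. Both are negative, which proves point 1. Point 2 follows from point 1 and from \eqref{eq:twosided} with $\beta=0$.

For point 3, take $\beta=1-n/D$. When $|T/D-1|\le\delta$, we have $T^{D-n}\le\e^{2\delta n}D^{D-n}$ and $1\le\e^{\delta n}\e^{\beta(T-D)}$. By \eqref{eq:twosided} with $n$ in place of $D$,
\[
m|G|\le\e^{3\delta n+o(n)}\,D^{D-n}\e^{n-D}\Bigl(\frac Dn\Bigr)^n\frac{(\kappa)_n}{(\kappa)_D}\,\pi|G| .
\]
Stirling's formula gives the claim.
\end{proof}

The next estimate determines the constant in the main result. It says that a homogeneous polynomial of degree $D$ is almost unaffected by the modification of the intensity as soon as $\lambda/D$ exceeds one.

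\begin{proposition}\label{prop:near}
Let $\lambda=(1+\delta)^2D$. For all large $D$ and all $G\in\Pol_D$,
\[
|m(G)-\pi(G)|\le\e^{-cD}\,m|G| .
\]
\end{proposition}

\begin{proof}
Define the polynomial
\[
W(\mu)=\int\Delta_s\widetilde G(\mu)\,h(\lambda s)\,\nu_0(ds),
\]
whose degree is at most $D$. Then $\frac{d}{dt}\E_t\widetilde G=-\E_tW$. Indeed, by linearity it suffices to check this for the functions in \eqref{eq:product}, where it is the product rule. We shall prove that $W$ is exponentially small under the gamma process.

Fix $q\in\nabla$, and put $f(x)=G(x\oplus q)$ and $M(q)=\max_{[0,1]}|f|$. For $\mu=Tq$ we have
\[
\Delta_s\widetilde G(\mu)=(T+s)^Df\Bigl(\frac{s}{T+s}\Bigr)-T^Df(0)=s\,B(s,T),
\]
where $B$ is a homogeneous polynomial of degree $D-1$. Since $xB(x,1-x)=f(x)-f(0)(1-x)^D$, Markov's polynomial inequality gives $|B(s,T)|\le4D^2M(q)(s+T)^{D-1}$ for $s,T\ge0$. Thus $B^*(X)=B(X_1^2+X_2^2,X_3^2)$ is a homogeneous polynomial of degree $2D-2$ on $\R^3$, bounded by $4D^2M(q)$ on the unit sphere. A theorem of Banach (1938) states that a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. The binomial expansion therefore yields
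\begin{equation}\label{eq:banach}
|B^*(X+iY)|\le4D^2M(q)\,(|X|+|Y|)^{2D-2},\qquad X,Y\in\R^3 .
\end{equation}

In polar coordinates, $W(Tq)=\kappa\int_0^\infty B(s,T)\e^{-s}h(\lambda s)\,ds$ is a constant multiple of
\[
\int_{|\xi|\ge2}H(\xi)\int_{\R^2}B^*(z,\sqrt T)\,\e^{-z\cdot z+i\sqrt\lambda\,\xi\cdot z}\,dz\,d\xi ,
\]
by \eqref{eq:gap}. In the inner integral, shift the contour from $z$ to $z+i\delta\sqrt D\,\xi/|\xi|$. The modulus of the exponential becomes at most
\[
\exp\{-|z|^2+\delta^2D-2\delta(1+\delta)D\}=\exp\{-|z|^2-(2\delta+\delta^2)D\}.
\]
Using \eqref{eq:banach} and the inequality $(\sqrt x+\delta\sqrt D)^2\le(1+\delta)(x+\delta D)$, we find
\[
|W(Tq)|\le CD^2M(q)\,\e^{-(2\delta+\delta^2)D}(1+\delta)^D\int_0^\infty(s+T+\delta D)^{D-1}\e^{-s}ds .
\]
For $\varepsilon\in(0,1/2)$ and $y\ge0$ we have $y^{D-1}\le(D-1)!\,(1-2\varepsilon)^{-D}\e^{(1-2\varepsilon)y}$. We apply this with $y=s+T+\delta D$, use $1+\delta\le\e^\delta$, and recall that $T$ and $q$ are independent under $\E_0$. The result is
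\[
\E_0\bigl[|W|\e^{\varepsilon T}\bigr]\le C_\varepsilon D^2(D-1)!\;\e^{-\delta^2D}(1-2\varepsilon)^{-D}\,\pi(M).
\]

By Markov's polynomial inequality, $|f|\ge M(q)/2$ on an interval of length $1/(4D^2)$. This interval has $beta(1,\kappa)$ probability at least $cD^{-2\max(1,\kappa)}$. Stick-breaking then gives $\pi(M)\le CD^{2\max(1,\kappa)}\pi|G|$.

Choose $\varepsilon$ so that $\varepsilon-\log(1-2\varepsilon)<\delta^2$. The ratio $(D-1)!/(\kappa)_D$ is bounded. Proposition~\ref{prop:compare}, applied to $W$, now shows that for large $D$
\[
|\E_1\widetilde G-\E_0\widetilde G|\le\sup_t\E_t|W|\le8\e^{\varepsilon D}\E_0\bigl[|W|\e^{\varepsilon T}\bigr]\le\e^{-cD}(\kappa)_D\,\pi|G| .
\]
By \eqref{eq:radial} and point 1 of Proposition~\ref{prop:norms}, $|m(G)-\pi(G)|\le\e^{-cD}\pi|G|$. Point 2 allows us to replace $\pi|G|$ by $m|G|$, with a smaller $c$.
\end{proof}

\section{Exact truncation and the optimal error}\label{sec:exact}
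We return to a general intensity satisfying \eqref{eq:A}. An exponentially small reweighting of $\Phi m$ reproduces the eppf of $P$ exactly.

\begin{proposition}\label{prop:exact}
Let $D=d+\lfloor\delta d\rfloor$ and $\lambda=(1+\delta)^2D$. For all large $d$ there is a function $\psi$, with $|\psi|\le\e^{-cd}$, such that $Q_d=(1+\psi)\Phi m$ is a probability and
\[
Q_d(F)=\pi(F\Phi)\qquad\text{for all }F\in\Pol_d .
\]
It is carried by $\nabla_w$ whenever $d\le(1+\delta)^{-3}j/\sqrt w$.
\end{proposition}

\begin{proof}
Let $F\in\Pol_d$ and $l=\lfloor\delta d\rfloor$. With $\varphi_l$ as in Proposition~\ref{prop:density}, the function $G=FF_{\varphi_l}$ belongs to $\Pol_D$ and satisfies $|G|\le C|F|$. Moreover,
\[
|\pi(F\Phi)-m(F\Phi)|\le|\pi(G)-m(G)|+C\e^{-cl}\bigl(\pi|F|+m|F|\bigr).
\]
We bound the first term by Proposition~\ref{prop:near}, and $\pi|F|$ by point 2 of Proposition~\ref{prop:norms}. Since $\Phi$ is bounded away from zero, for large $d$
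\[
|\pi(F\Phi)-m(F\Phi)|\le\e^{-cd}\,m(|F|\Phi).
\]
So $F\mapsto\pi(F\Phi)-m(F\Phi)$ is a linear functional of norm at most $\e^{-cd}$ on a subspace of $L^1(\Phi m)$. By the Hahn--Banach theorem, it is represented by a function $\psi$ with $|\psi|\le\e^{-cd}<1$. Thus $Q_d$ is a positive measure with the stated moments, and $F=1$ shows that its mass is one. Its weights are at least
\[
\frac{a}{(1+\delta)\lambda D}=\frac{j^2}{(1+\delta)^4D^2}\ge\frac{j^2}{(1+\delta)^6d^2}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:A}. Let $w_n>0$ satisfy $w_n=o(1/(n\log n))$, and let $x_n$ and $\Psi$ be as in \eqref{eq:Psi}.
\begin{enumerate}
\item If $\liminf x_n>1$, then for all large $n$ there is a law $Q$ on $\nabla_{w_n}$ with $d_n(Q)=0$.
\item If $\limsup x_n<1$, then $\Err_n(w_n)>0$ for all large $n$, and $\log\Err_n(w_n)\sim-n\Psi(x_n)$.
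\end{enumerate}
In particular, $\sup\{w:\Err_n(w)=0\}\sim j^2/n^2$.
\end{proposition}

\begin{proof}
For point 1, choose $\delta$ with $(1+\delta)^3<\liminf x_n$, and apply Proposition~\ref{prop:exact} with $d=n$.

The lower bound in point 2 is Proposition~\ref{prop:lower}. For the upper bound we may pass to subsequences and assume that $x_n\to x\in[0,1)$. Below, $\varphi$ is any function on the partitions of $[n]$ with $|\varphi|\le1$.

Suppose first that $x>0$. Let $d=\lfloor(1+\delta)^{-3}nx_n\rfloor$. The law $Q_d$ of Proposition~\ref{prop:exact} is carried by $\nabla_{w_n}$, and $Q_d\le Cm$. In addition $D\le n$, and $n/D$ is bounded. Let $F\in\Pol_d$ be given by point 1 of Proposition~\ref{prop:urn}, and put $G=F_\varphi-F\in\Pol_n$. Since $Q_d$ integrates $F$ exactly, point 3 of Proposition~\ref{prop:norms} gives
\[
|Q_d(F_\varphi)-\pi(F_\varphi\Phi)|\le C\bigl(m|G|+\pi|G|\bigr)\le\e^{3\delta n+o(n)}\gamma_d(n,\kappa)^{1/2}.
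\]
By \eqref{eq:gamma}, $\limsup n^{-1}\log\Err_n(w_n)\le3\delta-\Psi\bigl(x/(1+\delta)^3\bigr)$. We conclude by letting $\delta\to0$.

Suppose now that $x=0$. In \eqref{eq:m} take
\[
l=\lfloor\delta n\rfloor,\qquad D=n+l,\qquad \lambda=\frac{a}{(1+\delta)Dw_n}\ge\frac{nx_n^2}{(1+\delta)^3}.
\]
Then $m$ is carried by $\nabla_{w_n}$, and we have $\lambda/\log n\to\infty$ and $\lambda=o(n)$. The product $G=F_\varphi F_{\varphi_l}$ is the expectation of a statistic of the partition of $[D]$ that is bounded by $C$: apply $\varphi$ to the first $n$ observations and $\varphi_l$ to the others. Proposition~\ref{prop:eppf} and point 1 of Proposition~\ref{prop:norms} give
\[
|m(G)-\pi(G)|\le C\bigl\{(1+C\e^{-\lambda/2})^D-1\bigr\}+C\e^{-cD}\le Cn\e^{-\lambda/2}.
\]
The same bound holds for $G=1$, so the mass of $m$ is bounded. Replacing $F_{\varphi_l}$ by $\Phi$ therefore adds at most $C\e^{-cn}$, and
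\[
|m(F_\varphi\Phi)-\pi(F_\varphi\Phi)|\le Cn\e^{-\lambda/2}.
\]
The choice $\varphi=1$ controls $m(\Phi)$. Hence $Q=\Phi m/m(\Phi)$ satisfies $d_n(Q)\le Cn\e^{-\lambda/2}$. Since $n\Psi(x_n)\sim nx_n^2/2$, letting $\delta\to0$ proves point 2.

The last statement follows by taking $w_n$ proportional to $n^{-2}$, because $\Err_n(w)$ is nondecreasing in $w$.
\end{proof}

\section{Normalized Bessel random measure mixtures: an application to posterior inference}\label{sec:mixtures}
The normalized Bessel random measure of Argiento et al.\ (2015) has intensity
\[
\rho(s)=\frac1s\,\e^{-\omega s}I_0(s),\qquad\omega\ge1 .
\]
The modified Bessel function $I_0$ is the moment generating function of the arcsine law on $[-1,1]$. So \eqref{eq:A} holds for every $\omega>1$, with $U$ the arcsine law on $[\omega-1,\omega+1]$. This includes all the values of $\omega$ used in their experiments.

Consider the mixture model
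\[
Y_i\mid\theta_i\stackrel{\mathrm{ind}}{\sim}f(\cdot\,;\theta_i),\qquad\theta_i\mid P\stackrel{\mathrm{iid}}{\sim}P,
\]
where $P$ is such a measure or a Dirichlet process. Fix a positive $A<j^2=5.783\ldots$, and apply Proposition~\ref{prop:main} to samples of size $n+1$. For all large $n$ we obtain a mixing measure whose weights are all at least $A/n^2$, and under which $(\theta_1,\dots,\theta_{n+1})$ has the same law as under $P$. It has at most $n^2/A$ atoms, and it depends neither on the kernel nor on the data.

Consequently, the two models have the same marginal likelihood. For every data set with positive finite marginal likelihood, they also have the same posterior law of $(\theta_1,\dots,\theta_n)$, the same posterior law of the clustering, and the same predictive density of $Y_{n+1}$. If instead $A>j^2$, then for large $n$ no mixing measure with this threshold reproduces the prior law of the clustering.

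\section{Discussion}\label{sec:disc}
For intensities satisfying \eqref{eq:A}, we have determined the asymptotically largest threshold at which a priori truncation can be lossless. We have also found the logarithmic order of the best error above it, for thresholds $o(1/(n\log n))$. In this range the best error is smaller than every power of $n$. Comparison with \eqref{eq:discard} shows that almost all the error of discarding can be avoided by a different choice of the remaining weights.

The results are asymptotic, and they do not certify a threshold for a given $n$. The measure \eqref{eq:m} is explicit, whereas the final correction $\psi$ is obtained by duality, and we have not given a sampler for it. The lower bound concerns the latent partition. After convolution with a smooth kernel, the law of the data may tolerate a larger threshold.

Three cases are not covered: the critical window $n^2w\to j^2$, the Bessel intensity with $\omega=1$, and generalized gamma intensities with index $\sigma>0$. For the last case, the argument of Section~\ref{sec:lower} suggests that $j$ should be replaced by the first zero of $J_{-\sigma}$, but we have not proved this.

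\bigskip
\begin{center}\textbf{APPENDIX: DETAILS ON MIXED DERIVATIVES OF POLYNOMIALS}\end{center}

Let $k\ge1$, $b\in(0,1/4)$ and $\Omega=[b,1+b]^k$. We prove that every real polynomial $f$ of total degree at most $D$ on $\R^k$ satisfies
\begin{equation}\label{eq:cube}
\sup_{[0,b]^k}|\partial_1\cdots\partial_kf|\le b^{-2k}\,\e^{7\sqrt b\,D}\int_\Omega|f(x)|\,dx .
\end{equation}

By Cauchy's estimates, the left hand side is at most $b^{-k}\sup|f(z)|$, where the supremum is over complex $z$ with $|z_r|\le2b$ for all $r$. For such a point, write $z_r=b+\sin^2((u_r+iv_r)/2)$ with $u_r,v_r$ real. Since $|\sin(u+iv)|\ge|v|$, we have $|v_r|\le2\sqrt{3b}\le4\sqrt b$. The entire function
\[
t\mapsto f\Bigl(b+\sin^2\frac{u_1+tv_1}{2},\dots,b+\sin^2\frac{u_k+tv_k}{2}\Bigr)
\]
has exponential type at most $4\sqrt b\,D$, and it is bounded by $\sup_\Omega|f|$ on the real line. The Phragm\'en--Lindel\"of principle at $t=i$ gives $|f(z)|\le\e^{4\sqrt b\,D}\sup_\Omega|f|$.

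We finally use the inequality of Brudnyi and Ganzburg (1973). If $\Omega\subset\R^k$ is a convex body of volume one and $E\subset\Omega$ has volume at least $1-b^k$, then
\[
\sup_\Omega|f|\le\mathrm T_D\Bigl(\frac{1+b}{1-b}\Bigr)\sup_E|f|,
\]
where $\mathrm T_D$ is the Chebyshev polynomial. The set $E=\{x\in\Omega:|f(x)|\le b^{-k}\int_\Omega|f|\}$ has the required volume, and
\[
\mathrm T_D\Bigl(\frac{1+b}{1-b}\Bigr)\le\Bigl(\frac{1+\sqrt b}{1-\sqrt b}\Bigr)^D\le\e^{3\sqrt b\,D}.
\]
Multiplying the three bounds gives \eqref{eq:cube}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arbel, J., De Blasi, P. and Pr\"unster, I. (2019). Stochastic approximations to the Pitman--Yor process. \emph{Bayesian Analysis} 14, 1201--1219.

Argiento, R., Bianchini, I. and Guglielmi, A. (2015). A priori truncation method for posterior sampling from homogeneous normalized completely random measure mixture models. arXiv:1507.04528.

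Banach, S. (1938). \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica} 7, 36--44.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya} 7, 345--356.

Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25, 1256--1288.

Derriennic, M. M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{Journal of Approximation Theory} 31, 325--343.

Frappier, C. and Olivier, P. (1993). A quadrature formula involving zeros of Bessel functions. \emph{Mathematics of Computation} 60, 303--316.

Griffiths, R. C. and Span\`o, D. (2013). Orthogonal polynomial kernels and canonical correlations for Dirichlet measures. \emph{Bernoulli} 19, 548--598.

Grozev, G. R. and Rahman, Q. I. (1995). A quadrature formula with zeros of Bessel functions as nodes. \emph{Mathematics of Computation} 64, 715--725.

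Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. \emph{Journal of the American Statistical Association} 96, 161--173.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lee, J., Miscouridou, X. and Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.

Mena, R. H., Merkatas, C., Nicoleris, T. and Rodr\'iguez, C. E. (2026). Exact two-stage finite-mixture representations for species sampling processes. arXiv:2512.24414.

Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Mathematics of Computation} 70, 1113--1130.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

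Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Tankov, P. (2010). High order weak approximation schemes for L\'evy-driven SDEs. arXiv:1012.5806.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

\endgroup
\end{document}
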